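# Distributed Convex Robust Subspace Recovery with Nearly Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication needed to solve the two standard convex programs for Robust Subspace Recovery, Geometric Median Subspace (GMS) and Reaper. Our setting assumes $N$ arbitrary points in $\mathbb R^D$, arbitrarily divided among the nodes of a connected network. We give a randomized protocol that solves either program up to an objective error of $\varepsilon$ times the total norm of the data. It sends $D^2\,\mathrm{polylog}(ND/\varepsilon)$ bits over each link. Up to the polylogarithmic factor, this is the cost of sending one covariance matrix. For polynomially small $\varepsilon$, this cost cannot be reduced for GMS, or for Reaper with target dimension $\lfloor D/2\rfloor$. The protocol computes a logarithmic number of matrix sums and broadcasts $D\,\mathrm{polylog}(ND/\varepsilon)$ adaptively sampled data points. It applies to a wider class of sums of norms. In particular, it finds a minimum $s$–$t$ cut, or the value of a minimum cost flow, in a distributed $n$-vertex graph with polynomially bounded integer data, using $n\,\mathrm{polylog}(n)$ bits per link.

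## 1. Introduction

When data is spread over a network, communication often costs more than computation. Principal Component Analysis (PCA) suits this setting because it depends on the data only through a sum. The nodes add up their $D\times D$ covariance matrices once, and every node can then find the principal subspace. This cost does not depend on the conditioning of the data or on the way it is divided. Cheaper protocols exist for approximate PCA of low rank [3].

Robust Subspace Recovery (RSR) seeks a subspace that fits the inliers of a dataset containing outliers. Its standard convex formulations, GMS [18] and Reaper [11], replace squared residuals with unsquared ones. The covariance then no longer determines the solution. Huroyan and Lerman [8] proposed distributed algorithms for these programs. Their GMS algorithm requires a nondegeneracy condition at every node and exchanges $D\times D$ matrices in every iteration, with no bound on the number of iterations. They also suggested sending low-rank messages, but could not guarantee convergence in that case. This leaves open how much communication robustness really requires.

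Two general approaches give worst-case bounds. Cutting plane methods [15, 17] reach high accuracy. Since there are order $D^2$ unknowns, they send order $D^4$ bits per link, up to logarithms. Sampling by Lewis weights [6, 12] needs a subsample whose size grows like $\varepsilon^{-2}$, where $\varepsilon$ is the accuracy. Such a dependence is too costly for recovering a subspace to high precision. We are not aware of an earlier bound that is nearly linear in $D^2$ and polylogarithmic in $1/\varepsilon$.

This work proves such a bound for every dataset. The only restriction of [8] that we give up is the one against moving data: the protocol broadcasts $D\,\mathrm{polylog}(ND/\varepsilon)$ of the points. Apart from logarithmically many matrix sums, each message consists of at most three vectors and a few scalars.

The proof has two parts. The first is a refinement scheme. We keep a linear lower bound for every summand and require only that the total slack be small *at one fixed, unknown minimizer*. We show that sampling can halve this slack. In each round, either a stochastic gradient is small in the current local norm, or the sampled summand can be used to enlarge a volumetric potential. The second part is a potential on $m\times n$ matrices that behaves like a volume in dimension $2n$ rather than $mn$. It reduces the number of sampled points from order $D^2$ to order $D$.

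Several ingredients come from earlier work:

- Subtracting an exactly summed linear term is the variance reduction idea of [9].
- Measuring stochastic gradients in the local norm of a barrier follows [1].
- Adaptive sampling of constraints goes back to Clarkson [4].
- Blikstad et al. [2] let all parties simulate one cutting plane method whose cuts have short descriptions.
- Log-determinant potentials are due to Vaidya [16], and optimizing them over weights is due to Lee and Sidford [10]. See [14] for a matrix version, whose parameter is nearly linear in the number of unknowns.
- Our potential was suggested by an observation of Cohen et al. [5]: the Hessian of the smoothed geometric median objective is close to a multiple of the identity minus a rank-one matrix.

The paper is organized as follows: §2 reviews the communication model and self-concordant barriers; §3 describes the protocol and states its guarantees; and §4 gives the lower bound. Appendix A applies the protocol to the geometric median and to network flows. Appendix B contains the proofs.

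## 2. Review of the Communication Model and Self-Concordant Barriers

We assume a connected network with a fixed rooted spanning tree, and we count the bits that cross each link. A sum of locally stored integers is computed by passing partial sums to the root and broadcasting the result. The partial sums also allow sampling an index with probability proportional to integer weights. The root draws a uniform integer and routes it down the tree. Local computation is exact and is not charged, as is usual in communication complexity.

Vectors carry the Euclidean norm, and matrices carry the Frobenius inner product. We write $\|Z\|_{H}^2=\langle Z,HZ\rangle$. The letter $C$ denotes absolute constants.

Let $\varphi$ be a $\nu$-self-concordant barrier, $\nu\ge1$, on the relative interior of a compact convex set. Derivatives are taken within the affine hull of this set. The Hessian of $\varphi$ at $X$ defines the local norm $\|\cdot\|_X$, whose dual we denote by $\|\cdot\|_X^*$. We use three standard facts [13, §§4.1–4.2].

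**(F1)** If $\|V\|_X<1$, then $X+V$ is in the domain of $\varphi$.

**(F2)** If $F$ is $\varphi$ plus an affine function, $X^\circ$ minimizes $F$ and $\|Y\|^*_{X^\circ}\le 1/2$, then
$$F(X)+\langle Y,X-X^\circ\rangle\ge F(X^\circ)-(\|Y\|^*_{X^\circ})^2\quad\text{for all }X.$$

**(F3)** If $X'$ is in the domain, $X''$ is in its closure and $0<\varrho\le1$, then $\varphi(\varrho X'+(1-\varrho)X'')\le\varphi(X')+\nu\log(1/\varrho)$.

## 3. Distributed GMS and Reaper

We place both programs in a common framework in §3.1, describe the protocol in §3.2, state its guarantees in §3.3 and discuss its other costs in §3.4.

### 3.1. Review of GMS and Reaper

For a dataset $\{x_i\}_{i=1}^N\subset\mathbb R^D$ and a target dimension $1\le d<D$, consider
$$\min F(Q)=\sum_{i=1}^N\|Qx_i\|\quad\text{subject to}\quad 0\preceq Q\preceq I,\quad \operatorname{tr}Q=k. \tag{3.1}$$
Reaper is the case $k=D-d$ and GMS is the case $k=1$. GMS is usually posed over all symmetric matrices of trace one. This has the same minimum, since replacing $Q$ by $|Q|/\operatorname{tr}|Q|$ does not increase $F$. In both cases the bottom $d$ eigenvectors of the solution span the estimated subspace. The $\delta$-regularized objective of [8] differs from $F$ by at most $N\delta/2$.

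We solve the more general problem
$$\min_{X\in\mathcal C}\ f(X)=\langle A,X\rangle+\sum_{i=1}^N\|r_i(X)\|,\qquad r_i(X)=Xa_i-b_i, \tag{3.2}$$
where $X\in\mathbb R^{m\times n}$ and each pair $(a_i,b_i)$ is stored at one node. The set $\mathcal C$ is compact and convex, and has a $\nu$-self-concordant barrier $\varphi$ with minimum $0$. All nodes know $\mathcal C$, $\varphi$, $A$ and $N$. By rescaling, we assume that
$$\|X\|_F\le1\ \text{ on }\mathcal C,\qquad \|A\|_F+\sum_i(\|a_i\|+\|b_i\|)\le1. \tag{3.3}$$
We also assume that $m\ge2$, adding a zero row if needed.

Fix a minimizer $X^*$, let $f^*=f(X^*)$ and let $0<\varepsilon<1/2$. For a sufficiently large absolute constant $C_0$, set
$$L=\lceil C_0\log(2Nmn\nu/\varepsilon)\rceil,\quad \omega=L^{-3},\quad\eta=L^{-4},\quad\zeta=L^{-6},\quad T=\lceil (n+\nu)L^{11}\rceil .$$
The nodes first round the entries of their data toward zero, to $O(L)$ bits. This preserves (3.3) and changes $f$ by at most $\varepsilon/4$ on $\mathcal C$. From now on $f$, $X^*$ and $f^*$ refer to the rounded data.

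### 3.2. The Sampling Protocol

**Phases.** The protocol runs in phases with $\Delta=1,\frac12,\frac14,\dots$. At the start of a phase, each node stores a vector $\bar v_i$ with $\|\bar v_i\|\le1$ for each of its summands, and all nodes know a number $\hat f$. Define
$$\bar\ell(X)=\langle A,X\rangle+\sum_i\bar v_i^Tr_i(X),\qquad R_i(X)=\|r_i(X)\|-\bar v_i^Tr_i(X)\ge0 .$$
Thus $f=\bar\ell+\sum_iR_i$. The phase starts with a *valid* input if
$$\sum_iR_i(X^*)\le\Delta\quad\text{and}\quad|\hat f-f^*|\le\Delta. \tag{3.4}$$
For $\Delta=1$, the choice $\bar v_i=0$, $\hat f=0$ is valid by (3.3).

A valid input satisfies $|\bar\ell(X^*)-\hat f|\le2\Delta$. We therefore restrict the search to a slab, using the self-concordant barrier
$$\varphi_\Delta(X)=\varphi(X)-\log\Big(1-\frac{(\bar\ell(X)-\hat f)^2}{9\Delta^2}\Big)\ge0 .$$

**The model.** During a phase, all nodes keep the same function
$$\mathcal M(X)=\Lambda(X)+\sum_{j\in J}\|\hat r_j(X)\|,\qquad \hat r_j(X)=X\hat a_j-\hat b_j .$$
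Here $\Lambda$ is affine and $J$ indexes rescaled summands that have been broadcast. They also keep vectors $y=(y_j)_{j\in J}$ in the open unit ball of $\mathbb R^m$. For such a vector define
$$P(y_j)=(1-\|y_j\|^2)(I-y_jy_j^T),\qquad \|h\|_{y_j}^2=h^TP(y_j)^{-1}h .$$

**The potential.** We let $B\otimes aa^T$ act on $\mathbb R^{m\times n}$ by $Z\mapsto BZaa^T$. The partial trace is the linear map with $\operatorname{tr}_1(B\otimes B')=(\operatorname{tr}B)B'$. For a positive definite operator $H$ on $\mathbb R^{m\times n}$, let
$$\bar H=\frac{\operatorname{tr}_1H}{m-1},\qquad \mathcal G(H)=\log\det H-(m-2)\log\det\bar H. \tag{3.5}$$
Note that $\mathcal G(tH)=\mathcal G(H)+2n\log t$. For positive weights $u=(u_j)_{j\in J}$ define
$$H(y,u)=I+\sum_{j\in J}\frac{P(y_j)\otimes\hat a_j\hat a_j^T}{u_j},\qquad\theta(t)=t\log\frac t\omega-t+\omega\ge0,$$
and
$$\psi(y)=\min_{u}\Big\{\mathcal G(H(y,u))+\sum_j\theta(u_j)\Big\}, \tag{3.6}$$
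$$\Phi(y)=\psi(y)+\min_X\Big\{\varphi_\Delta(X)+\Lambda(X)+\sum_jy_j^T\hat r_j(X)\Big\}. \tag{3.7}$$
Both minimizations are smooth and strictly convex. For (3.6), this is shown in Lemma B.2. We denote the minimizers by $u$ and $X^\circ$, and write $H=H(y,u)$ and $\|\cdot\|_*$ for the dual local norm of $\varphi_\Delta$ at $X^\circ$.

For a displacement $h=(h_j)_{j\in J}$ of $y$, let
$$\|h\|_u^2=\sum_ju_j\|h_j\|_{y_j}^2,\qquad \mathcal Ah=\sum_jh_j\hat a_j^T .$$
Let $h^\natural$ be the gradient of $\Phi$ in the inner product whose squared norm is $\|h\|_u^2+\|\mathcal Ah\|_*^2$, and let $\delta$ be its length. With $V=\nabla^2\varphi_\Delta(X^\circ)^{-1}\mathcal Ah^\natural$, this means that
$$\langle\nabla\Phi(y),h\rangle=\langle h^\natural,h\rangle_u+\langle V,\mathcal Ah\rangle\ \text{ for all }h,\qquad \|h^\natural\|_u^2+\|V\|_{X^\circ}^2=\delta^2. \tag{3.8}$$
Finally, the *compensating shift* of a matrix $W\in\mathbb R^{m\times n}$ is the displacement
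$$h_j(W)=-P(y_j)\,(H^{-1}W)\,\hat a_j/u_j. \tag{3.9}$$

**Algorithm 1** (One phase). *Input:* $\Delta$, $\hat f$, $\{\bar v_i\}$.

Compute $\bar\ell$ by one sum of matrices and one sum of scalars. Set $\Lambda=0$ and $J=\emptyset$. Repeat steps 1–4 until $T$ gradient steps have been made.

1. *Ascent steps, with no communication.* While $\delta>\zeta$, set $y\leftarrow y+\frac{\zeta}{L^3\delta}h^\natural$. Then set $X=X^\circ-V$.

2. *Sampling.* For each of its summands, a node computes $v_i=r_i(X)/\|r_i(X)\|$, with $v_i=0$ if $r_i(X)=0$, and $W_i=(v_i-\bar v_i)a_i^T$. It lets $\pi_i$ be $\|W_i\|_{H^{-1}}$ rounded up to a multiple of $\Delta/N$. The network computes $\pi=\sum_i\pi_i$, samples $i$ with probability $\pi_i/\pi$ and broadcasts $(a_i,b_i,\bar v_i)$.

3. *Gradient step, if $\pi\le L^2\Delta$.* Add to $\Lambda$ the affine function
$$G=\frac{\zeta}{L^2\Delta}\Big(\bar\ell+\frac{\pi}{\pi_i}(v_i-\bar v_i)^Tr_i\Big).$$
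Add to $y$ the compensating shift of $\frac{\zeta\pi}{L^2\Delta\pi_i}W_i$. If $\pi=0$, omit the sampled part.

4. *Insertion step, if $\pi>L^2\Delta$.* Add to $y$ the compensating shift of $\frac{\eta}{2\pi_i}W_i$. Then add $\frac{\eta}{\pi_i}R_i$ to $\mathcal M$. That is, subtract $\frac\eta{\pi_i}\bar v_i^Tr_i$ from $\Lambda$, and append an index $j$ with $(\hat a_j,\hat b_j)=\frac\eta{\pi_i}(a_i,b_i)$ and $y_j=(v_i+\bar v_i)/2$.

Abort if $\varphi_\Delta$ has empty domain, if $T$ insertion steps are made, or if $TL^7$ ascent steps are made.

*Output:* Let $\hat X$ be the average of $X$ over the gradient steps. The new $\bar v_i$ is the average of $v_i$ over the same steps, rounded toward zero to $O(L)$ bits with error at most $\Delta/8$. The new $\hat f$ approximates $f(\hat X)$ within $\Delta/4$ and is computed by one sum of scalars.

The full protocol runs Algorithm 1 for $\Delta=1,\frac12,\dots$, through the first phase with $\Delta\le\varepsilon$, and returns the last $\hat X$. The model is a deterministic function of the broadcast bits. Hence all nodes know $X$ and $H$, which are never transmitted.

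### 3.3. Properties of the Protocol

The following theorem is proved in §B.4.

**Theorem 1.** *Assume (3.3), an arbitrary connected network and an arbitrary partition of the summands of (3.2). With probability at least $9/10$, all nodes end with the same $\hat X\in\mathcal C$, whose objective value is within $\varepsilon$ of the minimum. The protocol uses at most $L$ sums of $m\times n$ matrices and $O((n+\nu)L^{12})$ sampling rounds. Each link carries*
$$O\big((n+\nu)(m+n)L^{13}\big)$$
*bits. If $m=O(1)$ and every $a_i$ has $O(1)$ nonzero entries, then each link carries $O((n+\nu)L^{13})$ bits.*

Repeating the protocol $O(\log(1/p))$ times and keeping the best output reduces the failure probability to $p$.

**Theorem 2.** *Let $x_1,\dots,x_N\in\mathbb R^D$ be arbitrary and arbitrarily partitioned, and assume that the nodes know a bound $\Gamma\ge\sum_i\|x_i\|$. For both GMS and Reaper, there is a protocol after which, with probability at least $9/10$, all nodes hold the same feasible $\hat Q$ with*
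$$F(\hat Q)\le\min F+\varepsilon\Gamma .$$
*It broadcasts $O(D\log^{12}(ND/\varepsilon))$ data points and sends $O(D^2\log^{13}(ND/\varepsilon))$ bits over each link.*

*Proof.* The function $-\log\det Q-\log\det(I-Q)$ is a $2D$-self-concordant barrier for the feasible set of (3.1). Apply Theorem 1 with $m=n=D$, $X=Q/\sqrt D$, $a_i=x_i/\Gamma$, $b_i=0$, $A=0$ and accuracy $\varepsilon/\sqrt D$. ∎

Theorem 2 concerns the objective value. Suppose in addition that $F(Q)-F(Q^*)\ge\gamma\Gamma\|Q-Q^*\|_F^2$ for all feasible $Q$ and some $\gamma>0$. Then $\|\hat Q-Q^*\|_F\le\sqrt{\varepsilon/\gamma}$. A small growth constant $\gamma$ therefore costs only a polylogarithmic factor in communication.

### 3.4. Rounds and Local Computation

Each sampling round takes a constant number of passes over the spanning tree. Between rounds, a node solves the convex programs (3.6) and (3.7), performs linear algebra on $mn\times mn$ matrices and scans its own data. The number of these solves and their sizes are polynomial in $m$, $n$, $\nu$ and $L$. We treat them as exact and do not analyze their bit complexity. We have not optimized the powers of $L$, and the stated parameters are not meant for practical use.

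## 4. A Lower Bound

The next theorem shows that the factor $D^2$ in Theorem 2 is necessary. The reason is simply that the solution can carry this much information. The proof is in §B.5.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $D\ge2$ and $\varepsilon\le cD^{-12}$, and consider GMS, or Reaper with $d=\lfloor D/2\rfloor$. Any randomized protocol that achieves the accuracy and success probability of Theorem 2 on a two-node network exchanges $\Omega(D^2\log(1/\varepsilon))$ bits on some dataset with $N\le D^2$.*

## Appendix A. Solutions of Related Problems

### A.1. Distributed Geometric Median

Take $n=1$, let all $a_i$ be equal and let $\mathcal C$ be a Euclidean ball, so that $\nu=1$. Theorem 1 then minimizes $\sum_i\|z-x_i\|$ for $N$ points in the unit ball of $\mathbb R^D$, to additive error $\varepsilon$. It uses $D\,\mathrm{polylog}(ND/\varepsilon)$ bits per link. This agrees with what the nearly linear time algorithm of [5] suggests.

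### A.2. Distributed Minimum Cuts and Flows

Blikstad et al. [2] showed that bipartite matching and related uncapacitated problems on $n$ vertices need only $n\,\mathrm{polylog}(n)$ bits of two-party communication. For general capacities, the best bounds that we know of have order $n^{3/2}$. They come from interior point methods; see [7] for such methods in the distributed setting. The sparse case of Theorem 1 gives a nearly linear bound.

**Corollary 4.** *Let the $N$ edges of a directed graph on $n$ vertices be arbitrarily partitioned among the nodes of a connected network. Assume that capacities, costs and demands are integers of absolute value at most $U$, and that the demands are known to all nodes. With probability at least $9/10$ and $O(n\log^{13}(nNU))$ bits per link, the nodes can compute (i) a minimum $s$–$t$ cut, and (ii) the optimal value of a feasible minimum cost flow problem.*

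*Proof.* Denote the capacity and cost of an edge $e=(e^-,e^+)$ by $\kappa_e$ and $c_e$.

For (i), minimize $\sum_e\kappa_e(p_{e^-}-p_{e^+})_+$ over $p\in[0,1]^n$ with $p_s=1$ and $p_t=0$. For (ii), let $\beta_v$ be the required net outflow at $v$. By duality, the optimal value is the maximum of
$$\sum_v\beta_vp_v-\sum_e\kappa_e(p_{e^-}-p_{e^+}-c_e)_+ .$$
This maximum is attained in $[-nU,nU]^n$, at potentials given by shortest path distances in an optimal residual graph.

Since $z_+=(z+|z|)/2$, both problems have the form (3.2) after scaling by factors polynomial in $nNU$. The unknown is a single row, each $a_i$ has at most two nonzero entries and $\nu\le2n$. The linear part is obtained by one sum of integer vectors. Apply Theorem 1 with additive error $1/4$ in the original units.

In (ii), the optimal value is an integer, so it is found by evaluating the objective and rounding. In (i), the objective at $p$ is the average capacity of the cuts $\{v:p_v>\tau\}$ over $\tau\in[0,1)$. Since capacities are integers, the best of these at most $n$ cuts is a minimum cut. One more sum of $n$ integers identifies it. ∎

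## Appendix B. Supplementary Details

### B.1. Derivatives of $\mathcal G$

We first record some elementary inequalities. Let $\|y\|<1$ and $s=1-\|y\|^2$. Since $(I-yy^T)^{-1}=I+yy^T/s$,
$$\|h\|_y^2=\frac{\|h\|^2}{s}+\frac{(y^Th)^2}{s^2}. \tag{B.1}$$
In the norm defined by $(I-yy^T)^{-1}$, the vector $h$ has length $\sqrt s\|h\|_y$ and the vector $y$ has length at most $1/\sqrt s$. Therefore,
$$\pm(hy^T+yh^T)\preceq2\|h\|_y(I-yy^T),\qquad hh^T\preceq s\|h\|_y^2(I-yy^T). \tag{B.2}$$
Along the line $y+th$ we have $|\dot s|\le2s\|h\|_y$ and $\ddot s\ge-2s\|h\|_y^2$. Differentiating $P=s(I-yy^T)$ and using (B.2) gives
$$\pm\dot P\preceq4\|h\|_yP,\qquad\ddot P\succeq-12\|h\|_y^2P. \tag{B.3}$$

We call an operator $B\otimes aa^T$ a *block* if $B=c(I-yy^T)$ with $c>0$ and $\|y\|<1$. The identity is a sum of $n$ blocks, so $H(y,u)$ is a sum of blocks.

**Lemma B.1.** *Let $H=\sum_jH_j\succ0$ be a sum of blocks $H_j=B_j\otimes a_ja_j^T$, with $B_j=c_j(I-y_jy_j^T)$. Let $S=\nabla\mathcal G(H)$, $\mathcal B=-\nabla^2\mathcal G(H)$ and $\sigma_j=\operatorname{tr}(SH_j)$.*

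*(a) $S\succ0$, $\sum_j\sigma_j=2n$ and $\mathcal G(H)\le2\log\det\bar H$.*

*(b) For every block $H'$,*
$$\mathcal G(H+H')\ge\mathcal G(H)+\log\big(1+\|H^{-1/2}H'H^{-1/2}\|_2\big).$$

*(c) The form $\mathcal B$ is positive semidefinite. Let $\dot H=\sum_j\dot B_j\otimes a_ja_j^T$ with $\dot B_j=\lambda_jB_j-c_j(h_jy_j^T+y_jh_j^T)$, and let $\chi_j=|\lambda_j|+2\|h_j\|_{y_j}$. Then*
$$\mathcal B(\dot H,\dot H)\le2\sum_j\sigma_j\chi_j^2 .$$

*Proof.* Let $d_j=\operatorname{tr}B_j/(m-1)$. Then $d_j\ge c_j$, so $B_j\preceq d_jI$. Also $\bar H=\sum_jd_ja_ja_j^T$. Hence $H\preceq M:=I\otimes\bar H$, and $E:=H^{-1}-M^{-1}\succeq0$. Differentiating (3.5) gives
$$S=E+\frac{M^{-1}}{m-1},\qquad\sigma_j=\operatorname{tr}(EH_j)+l_j,\qquad l_j:=d_ja_j^T\bar H^{-1}a_j .$$
Thus $S\succ0$. Homogeneity gives $\operatorname{tr}(SH)=2n$, and $H\preceq M$ gives $\log\det H\le m\log\det\bar H$. This proves (a).

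For a block $H'=B'\otimes aa^T$, we have $\|B'\|_2\le\operatorname{tr}B'/(m-1)$. Splitting $H^{-1}=E+M^{-1}$ therefore yields
$$\|H'^{1/2}H^{-1}H'^{1/2}\|_2\le\operatorname{tr}(EH')+\|B'\|_2\,a^T\bar H^{-1}a\le\operatorname{tr}(SH').$$
Let $\mu$ denote the left side, which equals $\|H^{-1/2}H'H^{-1/2}\|_2$. Applying the same inequality at $H+tH'$ gives $\frac d{dt}\mathcal G(H+tH')\ge\mu/(1+t\mu)$. Integrating over $[0,1]$ proves (b).

For (c), a linear change of the vectors $a_j$ changes $\mathcal G$ only by a constant, so we may assume that $\bar H=I$. For any symmetric $\dot H$, let $K=\operatorname{tr}_1\dot H/(m-1)$. Then
$$\mathcal B(\dot H,\dot H)=\operatorname{tr}(H^{-1}\dot HH^{-1}\dot H)-(m-2)\|K\|_F^2,$$
$$\|I\otimes K-\dot H\|_F^2=\|\dot H\|_F^2-(m-2)\|K\|_F^2 .$$
Substituting $H^{-1}=I+E$ gives
$$\mathcal B(\dot H,\dot H)=\operatorname{tr}(E\dot HE\dot H)+2\operatorname{tr}(E\dot H^2)+\|I\otimes K-\dot H\|_F^2. \tag{B.4}$$
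All three terms are nonnegative, so $\mathcal B$ is positive semidefinite.

Now let $\dot H$ have the stated form. By (B.2), $\pm\dot B_j\preceq\chi_jB_j$. The Cauchy–Schwarz inequality gives, for all $Z$ and $Z'$,
$$\langle Z',\dot HZ\rangle\le\|Z'\|_H\Big(\sum_j\chi_j^2\langle Z,H_jZ\rangle\Big)^{1/2}.$$
Equivalently,
$$\dot HH^{-1}\dot H\preceq\sum_j\chi_j^2H_j. \tag{B.5}$$
The first two terms of (B.4) therefore add up to at most $2\operatorname{tr}(E\dot HH^{-1}\dot H)\le2\sum_j\chi_j^2\operatorname{tr}(EH_j)$.

For the third term, define $\rho(B)=\frac{\operatorname{tr}B}{m-1}I-B$. This linear map has eigenvalues $-1$ and $1/(m-1)$, so it does not increase the Frobenius norm. The matrix $\rho(B_j)$ is positive semidefinite with trace $d_j$. Hence
$$\|\rho(\dot B_j)\|_F\le|\lambda_j|d_j+2c_j\|h_j\|\le\chi_jd_j .$$
The argument for (B.5), applied to $I=\sum_jd_ja_ja_j^T$, shows that $\|\sum_jz_jd_ja_ja_j^T\|_F^2\le\sum_jz_j^2l_j$ for all reals $z_j$. We apply this with $z_j=\rho(\dot B_j)_{pq}/d_j$ and sum over the entries $(p,q)$:
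$$\|I\otimes K-\dot H\|_F^2=\Big\|\sum_j\rho(\dot B_j)\otimes a_ja_j^T\Big\|_F^2\le\sum_j\chi_j^2l_j .$$
Adding the two bounds proves (c). ∎

### B.2. On the Weights

Below, $H_j=P(y_j)\otimes\hat a_j\hat a_j^T/u_j$ and $\sigma_j=\operatorname{tr}(SH_j)$ for $j\in J$. By Lemma B.1, $\sum_{j\in J}\sigma_j\le2n$, and
$$\mathcal G(H(y,u))\ge\mathcal G(I)=-(m-2)n\log\frac m{m-1}\ge-n. \tag{B.6}$$

**Lemma B.2.** *The function $u\mapsto\mathcal G(H(y,u))$ is convex. The minimizer of (3.6) is unique, depends smoothly on $y$ and satisfies $u_j\ge\omega$ and $\sigma_j\le Lu_j$.*

*Proof.* Along a line with $\dot u_j=e_ju_j$, we have $\dot H=-\sum_je_jH_j$ and $\ddot H=2\sum_je_j^2H_j$. The second derivative of $\mathcal G$ is $2\sum_j\sigma_je_j^2-\mathcal B(\dot H,\dot H)$, which is nonnegative by Lemma B.1(c).

Since $\theta''(t)=1/t$, the objective of (3.6) has a positive definite Hessian. It tends to infinity with $\max_ju_j$, by (B.6). Its partial derivative $\log(u_j/\omega)-\sigma_j/u_j$ is negative when $u_j<\omega$. Thus it has a unique minimizer, which is smooth in $y$ by the implicit function theorem.

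At the minimizer, $u_j\ge\omega$ and $\sigma_j=u_j\log(u_j/\omega)$. As $\sigma_j\le2n$, we get $u_j\le2n$, and so $\log(u_j/\omega)\le L$. ∎

**Lemma B.3.** *If $\|h\|_u\le\eta$, then every $y_j+h_j$ lies in the open unit ball, and*
$$\psi(y+h)\ge\psi(y)+\langle\nabla\psi(y),h\rangle-CL^2\|h\|_u^2 .$$
*Moreover, if $u'$ is the minimizer of (3.6) at $y+h$, then $H(y+h,u')\preceq2H(y,u)$.*

*Proof.* Since $u_j\ge\omega$, we have $\|h_j\|_{y_j}\le\eta/\sqrt\omega=L^{-5/2}$. By (B.3), the derivative of $1/\|h_j\|_{y_j+th_j}$ has absolute value at most $2$. It follows that the segment stays in the open ball. On this segment, both $\|h_j\|_{y_j+th_j}$ and $P(y_j+th_j)$ change by factors $1+O(L^{-5/2})$.

Let $\mathcal F(t,u)$ be the objective of (3.6) at $y+th$. Let $u(t)$ be its minimizer, $e_j=\dot u_j/u_j$ and $\|e\|_u^2=\sum_ju_je_j^2$. In the next three estimates, all norms are evaluated at time $t$.

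Lemma B.2 gives $\mathcal F_{uu}[\dot u,\dot u]\ge\|e\|_u^2$. The $t$-derivative of $H$ has the form of Lemma B.1(c) with $\chi_j\le4\|h_j\|_{y_j}$. Together with (B.3) and $\sigma_j\le Lu_j$, this gives
$$\mathcal F_{tt}\ge-12\sum_j\sigma_j\|h_j\|_{y_j}^2-32\sum_j\sigma_j\|h_j\|_{y_j}^2\ge-44L\|h\|_u^2 .$$
Similarly, using the Cauchy–Schwarz inequality for $\mathcal B$,
$$|\mathcal F_{tu}[\dot u]|\le4\sum_j\sigma_j|e_j|\,\|h_j\|_{y_j}+8\Big(\sum_j\sigma_je_j^2\Big)^{1/2}\Big(\sum_j\sigma_j\|h_j\|_{y_j}^2\Big)^{1/2}\le12L\|e\|_u\|h\|_u .$$

Differentiating the optimality condition gives $\mathcal F_{uu}[\dot u,\dot u]=-\mathcal F_{tu}[\dot u]$. Hence $\|e\|_u\le12L\|h\|_u$, and
$$\frac{d^2}{dt^2}\psi(y+th)=\mathcal F_{tt}+\mathcal F_{tu}[\dot u]\ge-CL^2\|h\|_u^2 .$$
As long as every $u_j(t)$ is within a factor $2$ of $u_j(0)$, we have $|e_j|\le\|e\|_u/\sqrt\omega\le CL^{-3/2}$. By continuity, $u_j(t)=(1+O(L^{-3/2}))u_j(0)$ on all of $[0,1]$. Thus $\|h\|_u$ at time $t$ is at most twice its initial value, and both claims follow. ∎

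**Lemma B.4.** *Let $v\ne\bar v$ lie in the closed unit ball. Append to $J$ an index with vector $\hat a$ and with $y'=(v+\bar v)/2$, and let $\psi^+$ be the resulting function (3.6). If $W=\frac12(v-\bar v)\hat a^T$, then*
$$\psi^+(y,y')\ge\psi(y)+\min\Big\{\frac\omega7,\ \log\Big(1+\frac{\|W\|^2_{H^{-1}}}{4\omega}\Big)\Big\}.$$

*Proof.* Let $g=(v-\bar v)/2$. Since $\|y'\pm g\|\le1$, we have $\|g\|^2+2|g^Ty'|\le1-\|y'\|^2$. In particular $\|y'\|<1$, and (B.1) gives $\|g\|_{y'}\le1$. Equivalently, $P(y')\succeq gg^T$.

Consider arbitrary weights $\tilde u$ for the old indices and $t$ for the new one. Let $\tilde H=H(y,\tilde u)$ and $H'=P(y')\otimes\hat a\hat a^T/t$. The new objective exceeds $\psi(y)$ by at least
$$\sum_j\Big(\tilde u_j\log\frac{\tilde u_j}{u_j}-\tilde u_j+u_j\Big)+\theta(t)+\big(\mathcal G(\tilde H+H')-\mathcal G(\tilde H)\big).$$
Here we used the convexity in Lemma B.2 and the optimality of $u$. Every term is nonnegative.

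If $\tilde u_j\le u_j/2$ for some $j$, the sum over $j$ is at least $(1-\log2)u_j/2\ge\omega/7$. If $t\ge2\omega$, then $\theta(t)\ge\omega/7$. Otherwise, $\tilde H\preceq2H$ and $\langle Z,H'Z\rangle\ge\langle W,Z\rangle^2/(2\omega)$ for all $Z$. In this case Lemma B.1(b) bounds the last term from below by $\log(1+\|W\|_{H^{-1}}^2/(4\omega))$. ∎

### B.3. The Effect of an Affine Update

By (F1), the unit ball of $\|\cdot\|_{X^\circ}$, centered at $X^\circ$, lies in $\mathcal C$ and in the slab $|\bar\ell-\hat f|\le3\Delta$. Together with (3.3), this implies
$$\|Z\|_*\le\|Z\|_F\ \text{ for all }Z,\qquad\|\nabla\bar\ell\|_*\le3\Delta. \tag{B.7}$$

For an affine function $G$, let $\Phi_G$ denote (3.7) with $\Lambda+G$ in place of $\Lambda$. Replacing $(\Lambda,y)$ by $(\Lambda+G,y+h)$ changes the function minimized in (3.7) by
$$G(X^\circ)+\sum_jh_j^T\hat r_j(X^\circ)+\langle\nabla G+\mathcal Ah,X-X^\circ\rangle .$$
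Also, $\nabla_{y_j}\Phi=\nabla_{y_j}\psi+\hat r_j(X^\circ)$. Therefore, if $\|h\|_u\le\eta$ and $\|\nabla G+\mathcal Ah\|_*\le1/2$, then Lemma B.3 and (F2) give
$$\Phi_G(y+h)\ge\Phi(y)+G(X^\circ)+\langle\nabla\Phi(y),h\rangle-CL^2\|h\|_u^2-\|\nabla G+\mathcal Ah\|_*^2. \tag{B.8}$$

**Lemma B.5.** *Assume that $\delta\le\zeta\le\kappa\le\eta$ and let $X=X^\circ-V$. Let $G$ be affine with $\nabla G=W+W'$, where $\|W\|_{H^{-1}}\le\kappa$ and $\|W'\|_*\le\kappa$. Then $X\in\mathcal C$, and $h=h(W)$ satisfies $\|h\|_u\le\kappa$ and*
$$\Phi_G(y+h)\ge\Phi(y)+G(X)-CL^2\kappa^2 .$$

*Proof.* We have $X\in\mathcal C$ by (3.8) and (F1). Let $Z=H^{-1}W$. By (3.9),
$$\mathcal Ah=-(H-I)Z=Z-W,\qquad\|h\|_u^2+\|Z\|_F^2=\langle Z,HZ\rangle\le\kappa^2 .$$
Thus $Y:=\nabla G+\mathcal Ah=W'+Z$ satisfies $\|Y\|_*\le2\kappa$, by (B.7). By (3.8),
$$G(X^\circ)+\langle\nabla\Phi(y),h\rangle=G(X^\circ-V)+\langle h^\natural,h\rangle_u+\langle V,Y\rangle\ge G(X)-3\zeta\kappa .$$
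The lemma now follows from (B.8). ∎

### B.4. Proof of Theorem 1

In Steps 1–4 we fix a phase with a valid input and $\Delta\ge\varepsilon/2$. We follow the quantity
$$\Psi=\Phi(y)-\mathcal M(X^*).$$

*Step 1:* **The range of $\Psi$.** Initially $\mathcal M=0$, so $\Psi\ge-n$ by (B.6) and $\varphi_\Delta\ge0$. We claim that at all times
$$\Psi\le C(n+\nu)L. \tag{B.9}$$

A sampled index has $\pi_i\ge\Delta/N$. Hence $\|\hat a_j\|\le N/\Delta$, and each gradient or insertion step increases the Lipschitz constant of $\mathcal M$ by at most $N/\Delta$. There are at most $2T$ such steps. Taking all weights equal to $\omega$ in (3.6) and using Lemma B.1(a),
$$\psi(y)\le2n\log\big(2+2TN^2/(\omega\Delta^2)\big)\le CnL .$$

Let $X^c$ minimize $\varphi$, let $\varrho=\Delta/(4TN)$ and set $X^\sharp=\varrho X^c+(1-\varrho)X^*$. Then $\mathcal M(X^\sharp)\le\mathcal M(X^*)+1$. By (3.3) and (3.4), $|\bar\ell(X^\sharp)-\hat f|\le5\Delta/2$. So $X^\sharp$ is in the domain of $\varphi_\Delta$, and (F3) gives $\varphi_\Delta(X^\sharp)\le C\nu L$. Substituting $X^\sharp$ into (3.7) and using $y_j^T\hat r_j\le\|\hat r_j\|$ proves (B.9).

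*Step 2:* **Ascent and insertion steps.** An ascent step has length $\zeta/L^3$ in the norm that defines $h^\natural$, and it is taken when $\delta>\zeta$. By (B.8) with $G=0$, it increases $\Psi$ by at least
$$\zeta^2L^{-3}-C\zeta^2L^{-4}\ge\tfrac12L^{-15}.$$

Consider an insertion step with sampled index $i$. The new summand and the change of $\Lambda$ together add
$$G=\frac\eta{2\pi_i}(v_i-\bar v_i)^Tr_i$$
to the function minimized in (3.7). At the current point, $G(X)=\frac{\eta}{2\pi_i}R_i(X)\ge0$. The gradient of $G$ is $W=\frac{\eta}{2\pi_i}W_i$, and $\|W\|_{H^{-1}}\le\eta/2$.

We apply Lemma B.5 with $\kappa=\eta$ and $W'=0$. We then apply Lemma B.4 at the shifted point, where $H$ has at most doubled by Lemma B.3. As $\eta^2/\omega=L^{-5}$ is much smaller than $\omega$, the total increase of $\Phi$ is at least
$$\frac{\|W\|_{H^{-1}}^2}{16\omega}-CL^2\eta^2 .$$

Next we average over the sampled index. Since $\sum_i\|W_i\|_{H^{-1}}\ge\pi-\Delta\ge\pi/2$, we have $\mathbb E\|W\|_{H^{-1}}\ge\eta/4$. Hence $\mathbb E\|W\|^2_{H^{-1}}\ge\eta^2/16$. On the other hand, by (3.4) and $R_i\ge0$, the expected increase of $\mathcal M(X^*)$ is
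$$\sum_{i:\,\pi_i>0}\frac{\pi_i}\pi\cdot\frac\eta{\pi_i}R_i(X^*)\le\frac{\eta\Delta}\pi\le L^{-6}.$$
Conditionally on the past, the expected increase of $\Psi$ is thus at least
$$L^{-5}/256-CL^{-6}\ge L^{-6}.$$

*Step 3:* **Gradient steps.** Let $X_t$ and $v_i^t$ be the values of $X$ and $v_i$ in the $t$-th gradient step. Define
$$\ell_t=\langle A,\cdot\rangle+\sum_i(v_i^t)^Tr_i,\qquad \rho_t=\ell_t(X_t)-\ell_t(X^*).$$
Since $\ell_t\le f$ and $\ell_t(X_t)=f(X_t)$,
$$\rho_t=\big(f(X_t)-f^*\big)+\big(f^*-\ell_t(X^*)\big), \tag{B.10}$$
and both parts are nonnegative.

The sampled part of $\nabla G$ has $H^{-1}$-norm at most $\zeta\pi/(L^2\Delta)\le\zeta$. By (B.7), the remaining part has $\|\cdot\|_*$-norm at most $3\zeta/L^2$. Lemma B.5 with $\kappa=\zeta$ shows that $\Psi$ increases by at least $G(X_t)-G(X^*)-CL^{-10}$.

Because $\pi_i=0$ only when $W_i=0$, we have $\mathbb E\nabla G=L^{-8}\Delta^{-1}\nabla\ell_t$. Conditionally on the past, the expected increase of $\Psi$ is thus at least
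$$L^{-8}\rho_t/\Delta-CL^{-10}.$$

*Step 4:* **A phase halves $\Delta$.** Let $N_{\rm asc}$ and $N_{\rm ins}$ be the numbers of ascent and insertion steps. The phase stops after a bounded number of steps, of which at most $T$ are gradient steps. Summing the bounds of Steps 2 and 3 and using Step 1,
$$\mathbb E\Big[\tfrac12L^{-15}N_{\rm asc}+L^{-6}N_{\rm ins}+\frac{L^{-8}}\Delta\sum_t\rho_t\Big]\le C(n+\nu)L+CL^{-10}T\le C(n+\nu)L .$$
All terms in the brackets are nonnegative. By Markov's inequality, their sum is at most $C(n+\nu)L^2$ with probability at least $1-1/(10L)$.

On this event, $N_{\rm asc}\le C(n+\nu)L^{17}<TL^7$ and $N_{\rm ins}\le C(n+\nu)L^8<T$. So the phase does not abort, and
$$\frac1T\sum_{t=1}^T\rho_t\le\frac{C\Delta}L\le\frac\Delta8 .$$
By (B.10) and the convexity of $f$, it follows that
$$f(\hat X)-f^*\le\frac\Delta8,\qquad f^*-\frac1T\sum_t\ell_t(X^*)\le\frac\Delta8 .$$
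The left side of the second inequality equals $\sum_iR_i(X^*)$ for the averaged vectors $\frac1T\sum_tv_i^t$. Rounding these vectors increases it by at most $\Delta/8$, since $\sum_i\|r_i(X^*)\|\le1$. The new $\hat f$ is within $3\Delta/8$ of $f^*$. Therefore, the output satisfies (3.4) with $\Delta/2$ in place of $\Delta$.

*Step 5:* **Accuracy and communication.** There are at most $L$ phases, so all of them succeed with probability at least $9/10$. The last one returns $\hat X$ with $f(\hat X)\le f^*+\varepsilon/8$. The initial rounding of the data adds at most $\varepsilon/2$ to this error.

Each phase uses one matrix sum, two scalar sums and at most $2T$ sampling rounds. The entries of $a_i$, $b_i$ and $\bar v_i$ have $O(L)$ bits, so $\bar\ell$ is computed exactly with $O(mnL)$ bits per link. Since $H\succeq I$, the integers $N\pi_i/\Delta$ and their partial sums also have $O(L)$ bits.

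A sampling round therefore costs $O((m+n)L)$ bits per link, or $O(L)$ bits in the sparse case. From the broadcast triple, every node can compute $v_i$, $W_i$ and $\pi_i$. Multiplying by the $O((n+\nu)L^{12})$ rounds and adding the matrix sums gives the stated bounds. ∎

### B.5. Proof of Theorem 3

Let $d=\lfloor D/2\rfloor$ and $p=D-d$. For a $d$-dimensional subspace $U$, let $\Pi$ be the orthogonal projector onto $U$. Choose orthonormal bases $\{g_l\}$ of $U$ and $\{e_j\}$ of $U^\perp$. We place all the data at the first node, and show that an accurate output at the second node nearly determines $\Pi$.

For Reaper, take the dataset $\{g_l\}$ and $\Gamma=D$. The minimum of $F$ is $0$. If $F(Q)\le\varepsilon D$, then $\operatorname{tr}(Q\Pi)\le\varepsilon D$. Using $\operatorname{tr}Q^2\le\operatorname{tr}Q=p$, we obtain
$$\|Q-(I-\Pi)\|_F^2\le2\operatorname{tr}(Q\Pi)\le2\varepsilon D .$$

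For GMS, take the points $2p\,g_l$ together with the set $\mathcal Y$ of unit vectors $e_j$ and $(e_j\pm e_k)/\sqrt2$, $j<k$. We may use $\Gamma=D^2$. Note that $\sum_{x\in\mathcal Y}xx^T=p(I-\Pi)$. For a unit vector $x$ and a feasible $Q$,
$$\|Qx\|\ge x^TQx+\tfrac12\|(I-xx^T)Qx\|^2 .$$
Hence
$$F(Q)\ge p+p\operatorname{tr}(Q\Pi)+\frac12\sum_{x\in\mathcal Y}\|(I-xx^T)Qx\|^2,$$
while $F((I-\Pi)/p)=p$.

Suppose that $F(Q)\le p+\varepsilon D^2$, and let $\tau=D\sqrt{2\varepsilon}\le1$. Write $Q$ in the chosen basis. Its block on $U$ has trace at most $\tau^2$. The vectors $e_j$ show that its off-diagonal entries in the other blocks have absolute value at most $\tau$. The vectors $(e_j\pm e_k)/\sqrt2$ show that its diagonal entries on $U^\perp$ differ by at most $2\tau$. Thus all entries of $Q-(I-\Pi)/p$ have absolute value at most $3\tau$, and
$$\|pQ-(I-\Pi)\|_F\le5D^3\sqrt\varepsilon .$$

In both cases, if $c$ is small enough, the output determines $\Pi$ within $\varepsilon^{1/4}$ in the operator norm. There is a family of at least $(c'\varepsilon^{-1/4})^{dp}$ subspaces whose projectors are pairwise more than $2\varepsilon^{1/4}$ apart, where $c'>0$ is absolute. To see this, take the graphs of a maximal separated set of $p\times d$ matrices with operator norm at most $1$, and compare volumes.

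The second node identifies a uniformly random member of this family with probability at least $9/10$. By Fano's inequality, the nodes exchange $\Omega(dp\log(1/\varepsilon))=\Omega(D^2\log(1/\varepsilon))$ bits. ∎

## References

[1] J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT, 2008.

[2] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. FOCS, 2022.

[3] C. Boutsidis, D. P. Woodruff and P. Zhong. Optimal principal component analysis in distributed and streaming models. STOC, 2016.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 42, 1995.

[5] M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki and A. Sidford. Geometric median in nearly linear time. STOC, 2016.

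[6] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

[8] V. Huroyan and G. Lerman. Distributed robust subspace recovery. arXiv:1705.09382.

[9] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[10] Y. T. Lee and A. Sidford. Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033.

[11] G. Lerman, M. B. McCoy, J. A. Tropp and T. Zhang. Robust computation of linear models by convex relaxation. Found. Comput. Math., 15, 2015.

[12] N. S. Manoj and M. Ovsiankin. The change-of-measure method, block Lewis weights, and approximating matrix block norms. arXiv:2311.10013.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

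[14] Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757.

[15] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 3, 1987.

[16] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. Math. Program., 73, 1996.

[17] S. S. Vempala, R. Wang and D. P. Woodruff. The communication complexity of optimization. SODA, 2020.

[18] T. Zhang and G. Lerman. A novel M-estimator for robust PCA. J. Mach. Learn. Res., 15, 2014.
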